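\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CR}{Cs\"org\H{o}--R\'ev\'esz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Cs\"org\H{o}--R\'ev\'esz inequality in $\RR^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\cite{LW} showed that an $s$-concave density on $\RR$ has \CR\ constant at most $1/(1+s)$. We prove a counterpart in every dimension. Let $Q=\nabla\varphi$ be the Monge--Kantorovich quantile function (Brenier map) carrying the uniform distribution on any bounded open convex set $K\subset\RR^d$ to any $s$-concave density, $-1/d<s\le0$. Then, whenever $u\pm e\in K$,
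$$
\ip{DQ(u)e}{e}\le 832\max\Big\{d,\frac1{1+ds}\Big\}\,\big\{\varphi(u+e)-\varphi(u)-\ip{Q(u)}{e}\big\},
$$
and the constant is optimal up to the factor $832$. This gives two-sided bounds on $DQ$ that are uniform over the whole class. It also gives an interior Lipschitz estimate, with sharp order in $d$, for optimal transport between arbitrary convex bodies. A version of the inequality holds between any two log-concave densities.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction: the \CR\ constant on the line}

Building on \cite{DKW}, \cite{LW} introduced the bi-$s^*$-concave distribution functions and connected them with the theory of quantile processes; see also \cite{LMW}. For a distribution function $F$ with density $f$, put
$$
\gamma(F)\equiv\operatorname*{ess\,sup}_{\{0<F<1\}}\ \min\{F,1-F\}\,\frac{|f'|}{f^2}.
$$
This is their $\tilde\gamma(F)$, and it is within a factor $2$ of the constant of \cite{CR}.

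\begin{theorem}[Laha and Wellner, 2017]\label{thm:LW}
Let $s>-1$ and $s^*=s/(1+s)$. An $s$-concave density on $\RR$ has a bi-$s^*$-concave distribution function $F$, and consequently $\gamma(F)\le1-s^*=1/(1+s)$.
\end{theorem}

The theorem is a regularity statement about the quantile function $Q=F^{-1}$. With $q=Q'$ and $\delta(u)=\min\{u,1-u\}$ it reads $|(\log q)'|\le1/\{(1+s)\delta\}$, so that
\begin{equation}\label{eq:CRlemma}
\{2\delta(u)\}^{1/(1+s)}\,q(1/2)\le q(u)\le\{2\delta(u)\}^{-1/(1+s)}\,q(1/2).
\end{equation}
Thus shape alone controls $Q'$, with no assumption on the support or on lower bounds for $f$. Bounds of this kind allow a general quantile process to be compared with the uniform one.

\section{Questions and extensions: a \CR\ constant on $\RR^d$}

\cite{LW} close by asking for analogues of their class, and of the theory resting on the \CR\ condition, when $d\ge2$. We take up the quantile side of this problem, using the quantile functions of \cite{CGHH}.

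Let $\mu$ be a reference distribution with density $e^{-V}$ on an open convex set $K\subset\RR^d$. Unless we say otherwise, $K$ is bounded and $\mu$ is uniform. For every distribution $P$ there is a convex $\varphi$ on $K$ whose gradient carries $\mu$ to $P$, and this gradient is unique almost everywhere \citep{Brenier,McCann}. We call $Q=\nabla\varphi$ the \emph{quantile function} of $P$.

A density $f$ is \emph{$s$-concave}, $s<0$, if it vanishes off an open convex set $\Omega$ on which $f^s$ is finite and convex. For $s=0$ this means log-concavity. The classes grow as $s$ decreases, so results for $s=0$ cover $s>0$ as well. For $-1/d<s\le0$ the measure $P$ is $s^*$-concave with $s^*=s/(1+ds)$ \citep{Borell}. Throughout,
$$
\eps\equiv1+ds\in(0,1],\qquad \Gamma\equiv\max\{d,1/\eps\}\le d(1-s^*).
$$

\begin{description}
\item[Question 1] Is there an affinely invariant constant attached to $Q$ that is equivalent to $\gamma(F)$ when $d=1$?
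\item[Question 2] Is it bounded over all $s$-concave densities, and what is its order in $d$ and $s$?
\item[Question 3] Does \eqref{eq:CRlemma} extend to the matrix $DQ$, however badly conditioned $P$ may be?
\end{description}

All three answers are positive for $s>-1/d$, and the order in Question 2 is $\Gamma$. Write
$$
B(a,x)\equiv\varphi(a)-\varphi(x)-\ip{Q(x)}{a-x}\ge0
$$
for the Bregman divergence of $\varphi$. We will often use the identities
\begin{align}
J(x,x')&\equiv\ip{x-x'}{Q(x)-Q(x')}=B(x,x')+B(x',x),\label{eq:J}\\
B(u+e,x)&=B(u+e,u)+B(u,x)-\ip{e}{Q(x)-Q(u)}.\label{eq:three}
\end{align}

\begin{definition}
Suppose that $\varphi\in C^2(K)$ and $DQ>0$. The \emph{\CR\ constant} $\kappa(P)$ is the least $\kappa\in[2,\infty]$ such that
\begin{equation}\label{eq:def}
\ip{DQ(u)e}{e}\le\kappa\,B(u+e,u)\qquad\text{whenever }u\pm e\in K.
\end{equation}
\end{definition}

In terms of the quantile density along a chord, $q(r)=\ip{DQ(u+re)e}{e}$, condition \eqref{eq:def} says that $q(0)\le\kappa\int_0^1(1-r)q(r)\,dr$. It is unchanged by the simultaneous changes of variables
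\begin{equation}\label{eq:affine}
u\mapsto Tu+b\ \text{ in }K,\qquad y\mapsto (T^{-1})^{\top}y+b'\ \text{ in }\Omega .
\end{equation}

\begin{proposition}
If $K=(0,1)$ and $f$ is $s$-concave with $s>-1$, then $\gamma(F)/2\le\kappa(P)\le\gamma(F)+2$.
\end{proposition}

\begin{proof}
Let $q=Q'$ and $\gamma=\gamma(F)$. If $u\pm e\in(0,1)$ and $0\le r<1$, then $\delta(u+re)\ge(1-r)|e|$. Integrating $|(\log q)'|\le\gamma/\delta$ gives $q(u+re)\ge(1-r)^\gamma q(u)$, so $\kappa\le\gamma+2$.

Conversely, $(\log q)'=(1/f)'\circ Q$ is non-decreasing, since $1/f$ is convex. If it equals $-\Lambda<0$ at $t$, then $q(t/2+x)\le q(t/2)\exp(-\Lambda x)$ for $0\le x\le t/2$. Taking $u=t/2$ and $e\uparrow t/2$ gives $\kappa\ge\Lambda t/2$. Positive slopes are treated symmetrically.
\end{proof}

\begin{example}
If $K=(0,1)^d$ and $P=P_1\times\cdots\times P_d$, both sides of \eqref{eq:def} are sums over coordinates, so $\kappa(P)=\max_i\kappa(P_i)$. The bound $\kappa\le\gamma+2$ did not use $s$-concavity. Hence products of multimodal bi-$s^*$-concave laws have finite $\kappa$.
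\end{example}

\begin{example}
The $d$-variate $t$ density with $r>0$ degrees of freedom is $s$-concave with $s=-1/(d+r)$, and so is its normalized restriction to any open convex set. Here $\Gamma=\max\{d,1+d/r\}$. For $d=1$ this is the value $1+1/r$ found by \cite{LW}.
\end{example}

Earlier bounds on $DQ$ are of three kinds. The regularity theory of \cite{C90,C92}, extended by \cite{CEF}, \cite{JS} and \cite{CT}, gives smoothness with constants that depend on the domains and on density bounds or doubling constants. These are not uniform over an $s$-concave class.

Explicit Lipschitz bounds descend from the contraction theorem of \cite{C00}. See \cite{K10} and \cite{Gw} for compactly supported targets, and \cite{CFS} and \cite{AF} for heavy tails. They need a reference density on all of $\RR^d$ with an upper bound on the curvature of its potential, which excludes uniform references.

Closest to our result in uniformity is the theorem of \cite{KK}: for log-concave $\mu$ and $P$, the variance of $\log\ip{DQ\,e}{e}$ under $\mu$ is at most $4$. Our bounds hold at every point and allow heavy tails. We know of no earlier interior bound on $DQ$ with polynomial dependence on $d$, even between uniform distributions on general convex bodies.

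\section{$s$-concavity of $f$ implies a two-point inequality}\label{sec:two}

We treat two cases together, each with its own constant $\tau$:
\begin{itemize}
\item[(U)] $\mu$ is uniform, $f$ is $s$-concave with $-1/d<s<0$, and $\tau=\min\{1,d\eps\}/13$;
\item[(L)] $\mu$ and $f$ are log-concave, and $\tau=1$.
\end{itemize}
In this section we work in the \emph{smooth setting}: $K$ and $\Omega$ are bounded, smooth and uniformly convex, and $V$ and $W\equiv-\log f$ are smooth on their closures. The Appendix removes this restriction. By \cite{C96} and \cite{Urbas}, $\varphi\in C^2(\bar K)\cap C^3(K)$, $Q$ is a diffeomorphism of $\bar K$ onto $\bar\Omega$, and $A\equiv DQ$ is positive definite with
\begin{equation}\label{eq:MA}
\log\det A=W(Q)-V .
\end{equation}
In case (U), convexity of $H\equiv f^s$ gives
\begin{equation}\label{eq:sconc}
\ip{\nabla W(y)}{y-y'}\ge\frac1{|s|}\Big(1-\frac{H(y')}{H(y)}\Big),\qquad y,y'\in\bar\Omega .
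\end{equation}
Define
$$
Lh\equiv\tr(A^{-1}D^2h)-\ip{\nabla W(Q)}{\nabla h}.
$$
For $x\in\partial K$, let $\nu$ be the outer unit normal of $\Omega$ at $Q(x)$.

\begin{lemma}\label{lem:L}
Let $a\in\bar K$. At $x\in K$,
\begin{align*}
LB(a,\cdot)&=d-\ip{\nabla V(x)}{x-a},\\
LB(\cdot,a)&=d-\ip{\nabla W(Q(x))}{Q(x)-Q(a)}.
\end{align*}
At $x\in\partial K$ the vector $-\nu$ points strictly into $K$, and $\partial_\nu B(\cdot,a)\ge0$ and $\partial_\nu B(a,\cdot)\ge0$. The last inequality is strict if $a\ne x$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:MA} gives $LQ_i=-\partial_iV$. Directly, $Lx_i=-(\partial_iW)(Q)$ and $L\varphi=d-\ip{\nabla W(Q)}{Q}$. The product rule gives $L\ip{x}{Q}=2d-\ip{\nabla V}{x}-\ip{\nabla W(Q)}{Q}$. The two formulas follow by linearity.

A defining function of $\Omega$ composed with $Q$ is a defining function of $K$. Hence $A\nu=\lambda n$, where $\lambda>0$ and $n$ is the outer unit normal of $K$. Thus $\ip{\nu}{n}>0$. Finally $\partial_\nu B(\cdot,a)=\ip{\nu}{Q(x)-Q(a)}$ and $\partial_\nu B(a,\cdot)=\lambda\ip{n}{x-a}$, and both domains are strictly convex.
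\end{proof}

Let $m>0$. Call a continuous $v$ on $\bar K$ an \emph{$m$-supersolution} if for each $x\in\bar K$ there is $\bar v\in C^1(\bar K)\cap C^2(K)$ with $\bar v\ge v$ and $\bar v(x)=v(x)$, such that $L\bar v(x)\le m$ if $x\in K$ and $\partial_\nu\bar v(x)\ge0$ if $x\in\partial K$.

\begin{proposition}\label{prop:two}
Assume {\rm(U)} or {\rm(L)}. Let $v$ and $-w$ be $m$-supersolutions with $v\ge0$ and $v\ge w$. Then, whenever $w(x')>v(x)$,
\begin{equation}\label{eq:two}
\big(\sqrt{w(x')}-\sqrt{v(x)}\big)^2\le\frac{16m}{\tau}\,J(x,x').
\end{equation}
If moreover $v(u)=w(u)$ at some $u\in K$, and $w$ is differentiable there with $\nabla w(u)=-A(u)e$, then
\begin{equation}\label{eq:one}
\ip{A(u)e}{e}\le\frac{64m}{\tau}\,v(u).
\end{equation}
\end{proposition}

\begin{remark}
The operator $L$ was studied by \cite{K14} and \cite{KK}. The function $J$ is the squared pseudo-Euclidean distance on the graph of $Q$ in the geometry of \cite{KMW}. The computations in Lemma~\ref{lem:L} are those behind the monotonicity formula of \cite{CT}. Doubling variables to obtain a gradient bound is the method of \cite{IL}; see also \cite{AC}. Our contribution is to run that method with $J$ in place of a squared distance, on a pair of Bregman divergences.
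\end{remark}

The proof uses the comparison function
$$
\Psi(v,w)\equiv(\sqrt w-\sqrt v)^2\big(2-\sqrt{v/w}\big),\qquad 0<v<w,
$$
with $\Psi(v,w)\equiv0$ for $v>0$ and $w\le v$. On $\{0<v<w\}$ put
$$
\alpha\equiv\frac{2\Psi\Psi_{vv}}{\Psi_v^2}-1,\qquad\beta\equiv\frac{2\Psi\Psi_{ww}}{\Psi_w^2}-1 .
$$

\begin{lemma}\label{lem:Psi}
On $\{0<v<w\}$ the function $\Psi$ is convex and $\Psi_v<0<\Psi_w$. If $p,p'\ge0$, $p+p'=1$ and $g=p-p'$, then
$$
p|\Psi_v|+p'\Psi_w\le32\,(p\alpha+p'\beta+6g^2).
$$
\end{lemma}

\begin{proof}
Let $z=\sqrt{v/w}$ and $t=1-z\in(0,1)$. Then $\Psi=wt^2(1+t)$ and
$$
\Psi_v=-\frac{t(2+3t)}{2z},\quad\Psi_w=\frac{t(2+3t-t^2)}2,\quad\Psi_{vv}=\frac{2+6t-3t^2}{4wz^3},\quad\Psi_{ww}=z^4\Psi_{vv}.
$$
Since $\Psi$ is homogeneous of degree one and $\Psi_{vv}>0$, it is convex. Substituting,
$$
\alpha=\frac{t(8+9t+3t^2)}{z(2+3t)^2},\qquad1+\beta=z\Big\{1+\frac{4t+t^2-t^4}{(2+3t-t^2)^2}\Big\}.
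$$
Thus $\beta\ge-t$ and $\Psi_w\le2t$. Also $\alpha\ge3t/2$, because $4-6t+15t^2+27t^3\ge0$, and $|\Psi_v|\le4\alpha$, because $30t^2+27t^3\le56+36t$. Now use $p'=p-g$, $p=(1+g)/2$ and $\alpha-t\ge\alpha/6+t/4$:
\begin{align*}
p\alpha+p'\beta+6g^2&\ge p(\alpha-t)+tg+6g^2\\
&\ge\frac{p\alpha}6+\frac t8+\frac98tg+6g^2\ \ge\ \frac{p\alpha}6+\frac t{16}.
\end{align*}
The last step holds since $\frac98tg+6g^2\ge-\frac{27}{512}t^2$. On the other hand, $p|\Psi_v|+p'\Psi_w\le4p\alpha+2t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
\emph{Step 1: an interior touching point.} To prove \eqref{eq:two} we may add a positive constant to $v$ and let it tend to $0$ at the end. So assume $v>0$ and $v>w$. Then $\Psi(v(x),w(x'))$ vanishes near the diagonal, and $J>0$ off the diagonal. If the ratio $\Psi(v(x),w(x'))/J(x,x')$ is identically zero there is nothing to prove. Otherwise it attains a maximum $1/c>0$ at a pair $x\ne x'$ with $w(x')>v(x)$. Since $\Psi\ge(\sqrt w-\sqrt v)^2$ for $w>v$, it suffices to show that $1/c\le16m/\tau$.

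Replace $v$ and $-w$ by the differentiable functions touching them from above at $x$ and $x'$. By the monotonicity of $\Psi$, the function $J-c\Psi(v,w)$ of the two points still has minimum $0$ at $(x,x')$. If $x$ were in $\partial K$, its derivative in the first point in the direction $\nu$ would be strictly positive, by \eqref{eq:J} and Lemma~\ref{lem:L}. This is impossible, as $-\nu$ points into $K$. The same applies to $x'$. Hence $x,x'\in K$.

\emph{Step 2: the conditions at the minimum.} Write $y=Q(x)$, $y'=Q(x')$, $A=A(x)$ and $A'=A(x')$. From now on $\Psi$ and its derivatives are evaluated at $(v(x),w(x'))$. We have
\begin{equation}\label{eq:first}
J=c\Psi,\qquad\nabla_xJ=c\Psi_v\nabla v(x),\qquad\nabla_{x'}J=c\Psi_w\nabla w(x').
\end{equation}
Let $M=D_x^2J-c\Psi_vD^2v(x)$ and $M'=D_{x'}^2J-c\Psi_wD^2w(x')$, and put
$$
\mathcal H[\xi,\xi']\equiv\ip{M\xi}{\xi}+\ip{M'\xi'}{\xi'}-2\ip{(A+A')\xi}{\xi'}.
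$$
The mixed second derivative of $J$ is $-(A+A')$. So the second order condition says that $\mathcal H[\xi,\xi']$ is at least $c$ times the Hessian form of $\Psi$ at the vector $(\ip{\nabla v}{\xi},\ip{\nabla w}{\xi'})$. Convexity of $\Psi$ and \eqref{eq:first} now give $\mathcal H\ge0$ and
\begin{equation}\label{eq:second}
\mathcal H[\xi,0]\ge\frac{1+\alpha}{2J}\ip{\nabla_xJ}{\xi}^2,\qquad
\mathcal H[0,\xi']\ge\frac{1+\beta}{2J}\ip{\nabla_{x'}J}{\xi'}^2 .
\end{equation}

\emph{Step 3: the traces.} Choose weights $p+p'=1$ as follows, and let $g=p-p'$:
$$
p/p'=(\det A/\det A')^{1/d}\ \text{ in case (U)},\qquad p=p'\ \text{ in case (L)}.
$$
By \eqref{eq:first}, $\tr(A^{-1}M)=L_xJ+c|\Psi_v|Lv(x)$, and similarly at $x'$. Lemma~\ref{lem:L} yields
\begin{equation}\label{eq:trace}
p\tr(A^{-1}M)+p'\tr(A'^{-1}M')\le2d-R+cm\,(p|\Psi_v|+p'\Psi_w),
\end{equation}
where
$$
R=\ip{p\nabla V(x)-p'\nabla V(x')}{x-x'}+\ip{p\nabla W(y)-p'\nabla W(y')}{y-y'}.
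$$
We claim that
\begin{equation}\label{eq:R}
R\ge13\tau g^2 .
\end{equation}
In case (L), $g=0$ and $R\ge0$ by convexity of $V$ and $W$. In case (U), suppose by symmetry that $r=p'/p\le1$. By \eqref{eq:MA}, $H(y')/H(y)=r^{1-\eps}$. Also $1/|s|=d/(1-\eps)$. Hence \eqref{eq:sconc} gives
\begin{align*}
R&\ge\frac{dp}{1-\eps}\big\{1-r^{1-\eps}+r-r^{\eps}\big\}=\frac{dp}{1-\eps}(1-r^\eps)(1-r^{1-\eps})\\
&\ge d\eps\,p(1-r)^2\ \ge\ d\eps\,g^2,
\end{align*}
where we used $1-r^\theta\ge\theta(1-r)$ for $0<\theta<1$. This proves \eqref{eq:R}.

\emph{Step 4: two frames.} Let $\eta=y-y'\ne0$. Choose a basis $\xi_1,\dots,\xi_{d-1}$ of $\eta^\perp$ that is $A$-orthonormal and $A'$-orthogonal. Let $\xi_i'=\lambda_i\xi_i$, with $\lambda_i>0$, have unit $A'$-length. With $k^2=\ip{A^{-1}\eta}{\eta}$ and $k'^2=\ip{A'^{-1}\eta}{\eta}$, $k,k'>0$, put
$$
\xi_d=A^{-1}\eta/k,\qquad\xi_d'=A'^{-1}\eta/k',\qquad\lambda_d=k'/k .
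$$
Then $(\xi_i)$ is an $A$-orthonormal basis and $(\xi'_i)$ is an $A'$-orthonormal basis of $\RR^d$, and
$$
\ip{(A+A')\xi_i}{\xi_i'}=\lambda_i+\lambda_i^{-1}\quad(1\le i\le d).
$$
Since $\xi_d'-\lambda_d\xi_d\in\eta^\perp$, the change of basis is triangular, and so $\prod_i\lambda_i=(\det A/\det A')^{1/2}$. Moreover $\nabla_xJ=\eta+A(x-x')$, whence
\begin{equation}\label{eq:grad}
\ip{\nabla_xJ}{\xi_d}=k+J/k\ge2\sqrt J,\qquad\text{and likewise}\quad-\ip{\nabla_{x'}J}{\xi_d'}\ge2\sqrt J .
\end{equation}

Define $\ell_i=\log(\lambda_i\sqrt{p'/p})$ and
$$
h_i\equiv\sqrt{pp'}\,(\lambda_i+\lambda_i^{-1})=pe^{\ell_i}+p'e^{-\ell_i}=\cosh\ell_i+g\sinh\ell_i .
$$
We claim that
\begin{equation}\label{eq:cross}
X\equiv\sum_{i<d}h_i+(1-\tau)h_d\ge d-\tau-\tau^2g^2 .
\end{equation}
In case (L) each $h_i\ge1$, which is enough. In case (U) the weights were chosen so that $\sum_i\ell_i=0$. Since $h_i\ge1+g\ell_i$, we get $X\ge d-\tau-\tau g\ell_d$, and this suffices if $g\ell_d\le0$. If $g\ell_d>0$, then $h_d\ge1+g\ell_d+\ell_d^2/2$. As $\tau\le1/2$, it follows that $X\ge d-\tau-\tau g\ell_d+\ell_d^2/4$, and \eqref{eq:cross} holds again.

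\emph{Step 5: conclusion.} Consider the sum
$$
\sum_{i<d}\mathcal H[\sqrt p\,\xi_i,\sqrt{p'}\xi_i']+(1-\tau)\mathcal H[\sqrt p\,\xi_d,\sqrt{p'}\xi_d']+\tau p\,\mathcal H[\xi_d,0]+\tau p'\,\mathcal H[0,\xi_d'] .
$$
It equals $p\tr(A^{-1}M)+p'\tr(A'^{-1}M')-2X$. By $\mathcal H\ge0$, \eqref{eq:second} and \eqref{eq:grad}, it is at least $2\tau(1+p\alpha+p'\beta)$. Inserting \eqref{eq:trace}, \eqref{eq:R} and \eqref{eq:cross}, and noting that $2\tau^2g^2\le\tau g^2$ in both cases, we obtain
$$
cm\,(p|\Psi_v|+p'\Psi_w)\ge2\tau(p\alpha+p'\beta+6g^2).
$$
Lemma~\ref{lem:Psi} gives $cm\ge\tau/16$, which proves \eqref{eq:two}.

For \eqref{eq:one}, assume $e\ne0$ and let $q=\ip{A(u)e}{e}$. Take $x=u$ and $x'=u-he$ with $h\downarrow0$. Then $w(x')-v(u)=hq+o(h)$ and $J=h^2q+o(h^2)$. Multiplying \eqref{eq:two} by $(\sqrt{w(x')}+\sqrt{v(u)})^2/h^2$ gives $q^2\le(64m/\tau)\,q\,v(u)$ in the limit.
\end{proof}

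\section{The $d$-dimensional analogue of Theorem~\ref{thm:LW}}

\subsection{The main theorems}

Let $\rho(u)$ be the distance from $u$ to $\partial K$, and let
$$
\delta(u)\equiv\sup\{\delta>0:\ u+\delta(K-K)\subset K\}.
$$
For $K=(0,1)$ this is $\min\{u,1-u\}$, as before. The next two theorems assume no smoothness.

\begin{theorem}\label{thm:main}
Let $\mu$ be uniform on a bounded open convex set $K\subset\RR^d$, and let $P$ have an $s$-concave density $f$, with $-1/d<s\le0$. Then $\varphi\in C^2(K)$, $DQ>0$, $Q(K)\subset\Omega$, and the following hold.

\noindent{\rm(i)} $\displaystyle\kappa(P)\le832\,\Gamma=832\max\{d,1/(1+ds)\}$. If $s=0$, then $\kappa(P)\le64d$.

\noindent{\rm(ii)} Suppose that $f$ is differentiable at $Q(u)$, and let $\zeta=(\nabla\log f)(Q(u))$. If $h>0$ and $u\pm h\zeta\in K$, then
$$
h\,\ip{DQ(u)\zeta}{\zeta}\le7488\,d\,\Gamma/\eps^2 .
$$

\noindent{\rm(iii)} If $s<0$, there is a positive definite matrix $S$ such that, for all $u\in K$,
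$$
C^{-1}\delta(u)^{(d-1)/\eps}\,S\le DQ(u)\le C\,\delta(u)^{-1/\eps}\,S,
$$
and $f(Q(u))\ge C^{-1}\delta(u)^{d/\eps}\sup f$. Here $C$ depends only on $d$ and $s$.

\noindent{\rm(iv)} For $K=(0,1)^d$, the supremum of $\kappa(P)$ over all $s$-concave densities is at least $\max\{d+1,1/(1+ds)\}$.
\end{theorem}

\begin{theorem}\label{thm:lc}
Let $\mu$ and $P$ be any two distributions with log-concave densities. Then $Q$ is a $C^1$ diffeomorphism of $K$ onto $\Omega$, and whenever $u\pm e\in K$,
$$
\ip{DQ(u)e}{e}\le64\,\Big\{d+\max_\pm V(u\pm e)-\inf V\Big\}\,B(u+e,u).
$$
\end{theorem}

By \eqref{eq:J}, $B(u+e,u)\le|e|\diam\Omega$. Letting $|e|\uparrow\rho(u)$ in \eqref{eq:def} therefore gives the following.

\begin{corollary}\label{cor:lip}
In Theorem~\ref{thm:main}, $\|DQ(u)\|\le\kappa(P)\diam(\Omega)/\rho(u)$. In particular, the Brenier map between the uniform distributions on any two convex bodies satisfies
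$$
\|DQ(u)\|\le\frac{64\,d\,\diam\Omega}{\operatorname{dist}(u,\partial K)} .
$$
\end{corollary}

\begin{remark}
The left side of (ii) is the derivative of $\log f(Q(\cdot))$ in the direction $h\zeta$. When $d=1$ and $K=(0,1)$, its supremum over $h$ is exactly $\min\{F,1-F\}|f'|/f^2$. Part (iii) is the analogue of \eqref{eq:CRlemma}, and it applies to log-concave $f$ with every $s\in(-1/d,0)$. Since the classes are nested, (iv) shows that no uniform bound on $\kappa$ is possible for $s\le-1/d$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:lc}]
The Appendix proves the regularity assertions and reduces the inequalities to the smooth setting. Let $\Delta=B(u+e,u)+B(u-e,u)$, and put
$$
v=B(u+e,\cdot),\qquad w=\Delta-B(u-e,\cdot).
$$
Adding \eqref{eq:three} for $e$ and $-e$ gives $v-w=2B(u,\cdot)\ge0$, with equality at $u$. Also $v\ge0$ and $\nabla w(u)=-A(u)e$. By Lemma~\ref{lem:L} and the convexity of $V$, both $v$ and $-w$ are $m$-supersolutions with $m=d+\max_\pm V(u\pm e)-\inf V$.

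Now apply \eqref{eq:one}. Case (L) gives Theorem~\ref{thm:lc}, and with it the bound $64d$ for $s=0$. In case (U), $m=d$ and $64d/\tau=832\,\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The case $s=0$ follows by letting $s\uparrow0$. So assume (U), again in the smooth setting. Put $e=-h\zeta=h\nabla W(Q(u))$ and $H_0=H(Q(u))$. Let $Z=\{z\in\bar K:H(Q(z))\le H_0\}$, and define
$$
v_0(x)=B(u+e,x)+\frac2\eps\min_{z\in Z}B(x,z),\qquad
\theta(x)=\frac1{|s|}\Big(1-\frac{H_0}{H(Q(x))}\Big)_+ .
$$
Given $x$, freeze $z$ at a minimizer, taking $z=x$ if $x\in Z$. This gives a function $\bar v$ touching $v_0$ from above at $x$. By Lemma~\ref{lem:L} and \eqref{eq:sconc}, $\partial_\nu\bar v(x)>0$ if $x\in\partial K$, and
$$
L\bar v(x)\le d+\frac2\eps\{d-\theta(x)\}\qquad\text{if }x\in K .
$$
Hence $v_0$ is a $(3d/\eps)$-supersolution. Furthermore, a minimum point $x_1$ of $v_0$ must lie in $K$ and satisfy $\theta(x_1)\le d(1+\eps/2)$.

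Let $H_1=H(Q(x_1))$. Then $H_0/H_1\ge1-(1-\eps)(1+\eps/2)\ge\eps/2$. Since $u\in Z$, \eqref{eq:three} and \eqref{eq:sconc} give
$$
v_0(u)-v_0(x_1)\le\ip{e}{Q(x_1)-Q(u)}\le\frac h{|s|}\Big(\frac{H_1}{H_0}-1\Big)\le h\,\theta(x_1)\frac{H_1}{H_0}\le\frac{3dh}\eps .
$$
Apply \eqref{eq:one} to $v=v_0-v_0(x_1)$ and $w=\Delta-B(u-e,\cdot)-v_0(x_1)$, with $m=3d/\eps$. The result is $h^2\ip{A(u)\zeta}{\zeta}\le(3/\eps)\cdot832\,\Gamma\cdot3dh/\eps$.
\end{proof}

\subsection{Bounds for $DQ$: proof of Theorem~\ref{thm:main}(iii)}

Below, $C$ depends only on $d$ and $s$, and $\BB$ is the open unit ball. The density $f$ is bounded (see the Appendix), so $H_*\equiv\inf H>0$. The open convex set $Y=\{H<2H_*\}$ has volume at most $2^{1/|s|}/\sup f$, and is therefore bounded. By John's theorem and \eqref{eq:affine} we may assume that
$$
\BB\subset K\subset d\BB,\qquad Y\subset S\BB,\qquad S=\operatorname{diag}(\sigma_1,\dots,\sigma_d)>0,\qquad\det S\le C/\sup f .
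$$
Then $\rho/(2d)\le\delta\le\rho/2$.

We first show that
\begin{equation}\label{eq:tail}
|S^{-1}y|\le6H(y)/H_*,\qquad y\in\Omega .
\end{equation}
This is clear if $r\equiv|S^{-1}y|\le3$. Otherwise take $y_1$ with $H(y_1)\le\frac32H_*$. The point $(1-3/r)y_1+(3/r)y$ lies outside $S\BB$. So $2H_*\le\frac32H_*+3H(y)/r$ by convexity, which is \eqref{eq:tail}.

Let $N(u)=H(Q(u))/H_*$. For small $\eta>0$ put $\rho_\eta=\rho-\eta$ and
$$
E=\sup_{\{\rho>\eta\}}\rho_\eta^{(1-\eps)/\eps}N<\infty .
$$
Fix $u$ with $\rho(u)>\eta$, and apply (i) with $e$ equal to $\rho_\eta(u)/2$ times the $i$th coordinate vector. We have $B(u+e,u)\le\ip{Q(u+e)-Q(u)}{e}$ and $\rho_\eta(u+e)\ge\rho_\eta(u)/2$. Also $|Q_i|\le6\sigma_iN$ by \eqref{eq:tail}. Therefore
\begin{equation}\label{eq:diag}
\partial_iQ_i(u)\le C\sigma_iE\,\rho_\eta(u)^{-1/\eps}.
\end{equation}
Equation \eqref{eq:MA} and Hadamard's inequality give
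$$
N(u)^{1/|s|}=|K|\,(\sup f)\det DQ(u)\le C\big\{E\rho_\eta(u)^{-1/\eps}\big\}^d .
$$
Since $d|s|=1-\eps$, this says that $E\le CE^{1-\eps}$. Hence $E\le C$.

Let $\eta\downarrow0$. The bound on $N$ is the asserted lower bound on $f(Q)$. By \eqref{eq:diag}, the positive definite matrix $S^{-1/2}DQ(u)S^{-1/2}$ has trace at most $C\rho(u)^{-1/\eps}$. Its determinant is at least $1/(|K|\sup f\,\det S)\ge1/C$. Both bounds on $DQ$ follow. \qed

\begin{remark}
If $K=\BB$ and $s>-1/(d+2)$, one may take $S=\Sigma^{1/2}$, where $\Sigma$ is the covariance matrix of $P$. Indeed, by \eqref{eq:tail} the image of $P$ under $S^{-1}$ has density at most $C(1+|y|)^{1/s}$. So $C^{-1}S^2\le\Sigma\le CS^2$, and the square root is operator monotone. The condition number of $\Sigma$ does not enter.
\end{remark}

\subsection{Sharpness: proof of Theorem~\ref{thm:main}(iv)}

Let $\bar\kappa$ be the supremum in question. Put $\theta_1=(1,\dots,1)$, and let $\theta_2,\dots,\theta_d$ be a basis of $\theta_1^\perp$. If $(Y_1,\dots,Y_d)$ has an $s$-concave density, so does $Y_1\theta_1+\eta\sum_{i\ge2}Y_i\theta_i$ for each $\eta>0$.

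By Lemma~\ref{lem:stab} below, as $\eta\downarrow0$ the potentials converge locally uniformly to $\Phi(u_1+\dots+u_d)$. Here $\Phi'$ is the increasing map from the law of $u_1+\dots+u_d$ to that of $Y_1$. For $0<t<1$ we have $\Phi'(t)=F_1^{-1}(t^d/d!)$, where $F_1$ is the distribution function of $Y_1$.

Restrict \eqref{eq:def} to the main diagonal and pass to the limit in the sense of distributions. If $q=\Phi''$ is continuous on $(0,1)$, we obtain
\begin{equation}\label{eq:limit}
q(1/2)\le\bar\kappa\int_0^1(1-r)\,q(1/2+rh)\,dr,\qquad|h|<1/2 .
\end{equation}
First let $(Y_i)$ be uniform on the unit cube. Then $q(t)\propto t^{d-1}$, and $h\downarrow-1/2$ gives $\bar\kappa\ge d+1$.

For $s<0$, let $(Y_i)$ instead have density proportional to $|y_1|^{1/s}$ on the convex set $\{y_1<-1,\ |y_i|<|y_1|\text{ for }i\ge2\}$. Then $F_1^{-1}(p)=-p^{s^*}$, so $q(t)\propto t^{ds^*-1}=t^{-1/\eps}$. Letting $h\uparrow1/2$ in \eqref{eq:limit} and using $1-r\le1/(1+r)$,
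$$
1\le\bar\kappa\int_0^\infty(1+r)^{-1-1/\eps}\,dr=\bar\kappa\,\eps .
$$
This proves (iv). \qed

\begin{remark}
The factor $d$ in Corollary~\ref{cor:lip} is also needed. Let $K$ be the double cone $\{|u_1|+|(u_2,\dots,u_d)|<1\}$, and let $\Omega=(0,1)\times(0,\eta)^{d-1}$ with $\eta\downarrow0$. In the limit $\partial_1Q_1$ is the density of $u_1$, which equals $d/2$ at the origin, while $\rho(0)\ge2^{-1/2}$.
\end{remark}

\section{A consequence for empirical quantiles}

On the line, the \CR\ condition reduces the general quantile process to the uniform one. Here is a finite-sample comparison of that type in $\RR^d$.

Represent a sample from $P$ as $X_i=Q(U_i)$, with $U_1,\dots,U_n$ independent and uniform on $K$. Let $Q_n$ be the quantile function of the empirical measure of the $X_i$. Let $\mu_n$ be the empirical measure of the $U_i$, and let $\omega_n=W_\infty(\mu,\mu_n)$ be the least possible maximal displacement in a coupling of $\mu$ and $\mu_n$.

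\begin{corollary}
In Theorem~\ref{thm:main}, suppose that $\diam\Omega\le D<\infty$, and let $\kappa=832\,\Gamma$. Then
$$
\int\rho\,|Q_n-Q|^2\,d\mu\le4\kappa^2D^2\,\omega_n^2\int\frac{d\mu}{\max\{\rho,\omega_n\}} .
$$
\end{corollary}

\begin{proof}
For $u,u'\in K$, both $B(u,u')$ and $B(u',u)$ are at most $D|u-u'|$, by \eqref{eq:J}. Both are also at most $\kappa D|u-u'|^2/\rho(u)$. This follows from Corollary~\ref{cor:lip} if $|u-u'|\le\rho(u)/2$, and from the first bound otherwise. Taking $x=u'$ and $e=\rho(u)\{Q(u')-Q(u)\}/(2\kappa D)$ in \eqref{eq:three} gives
$$
\rho(u)\,|Q(u')-Q(u)|^2\le4\kappa D\,B(u,u').
$$
Up to functions of $u$ alone and of $u'$ alone, $B(u,u')$ equals $-\ip{u}{Q(u')}$. Hence the coupling $u'=Q^{-1}(Q_n(u))$ minimizes the integral of $B(u,u')$ among couplings of $\mu$ and $\mu_n$. Compare it with a coupling in which $|u-u'|\le\omega_n$; there $B(u,u')\le\kappa D\omega_n^2/\max\{\rho(u),\omega_n\}$.
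\end{proof}

The law of the right side does not depend on $P$. Its quantiles therefore give honest confidence sets for $Q$ when $s$ and $D$ are known. For the cube and $d\ge3$, $\omega_n=O_p((\log n/n)^{1/d})$ \citep{SY}, so the bound is $O_p(n^{-2/d}(\log n)^{1+2/d})$. The comparison of couplings is the argument used by \cite{Gigli} and \cite{MBNW} when $Q$ is assumed Lipschitz. Here the shape constraint supplies the regularity.

\section{Questions and further problems}

\begin{problem}
\emph{What are the exact constants?} For log-concave $P$, the supremum of $\kappa(P)$ over all $K$ lies between $d+1$ and $64d$. The bound in Theorem~\ref{thm:main}(ii) is not sharp in $\eps$ when $d=1$, and we do not know its correct order in general.
\end{problem}

\begin{problem}
\emph{Is there a local Harnack inequality?} Part (iii) compares $DQ(u)$ with a fixed matrix. For $K=\BB$, are $DQ(u)$ and $DQ(u')$ comparable within a factor $C(d,s)$ whenever $|u-u'|\le\rho(u)/2$?
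\end{problem}

\begin{problem}
\emph{Does $\kappa(P)<\infty$ lead to a strong approximation of $Q_n-Q$?} We have obtained only an $L^2$ comparison, for bounded supports.
\end{problem}

\section{Appendix: reduction to the smooth setting}

We first check that $f$ is bounded. It suffices to treat $s<0$. Suppose $H\le H_0$ on a ball $G\subset\Omega$. For $y\in\Omega$ and $0<t<1$ we have $H\le H(y)+tH_0$ on $(1-t)y+tG$. Hence $t^d|G|\{H(y)+tH_0\}^{1/s}\le1$. Since $d+1/s<0$, this rules out $\inf H=0$.

\begin{lemma}\label{lem:stab}
Let $\mu_k$ have densities on open convex sets $K_k\subset K$ that converge locally uniformly on $K$ to a positive continuous density of $\mu$. Let $P_k\to P$ weakly, where $P$ need not have a density, and suppose the potentials $\varphi_k$ are differentiable on $K_k$. Then, after adding constants, $\varphi_k\to\varphi$ locally uniformly on $K$.
\end{lemma}

\begin{proof}
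Let $y=\nabla\varphi_k(x)$. By monotonicity, $|\nabla\varphi_k(x')|\ge|y|/2$ whenever $\ip{x'-x}{y}\ge|x'-x||y|/2$. For $x$ in a fixed compact subset of $K$ and $k$ large, this cone has $\mu_k$-measure bounded below. Tightness of $(P_k)$ thus bounds the gradients locally uniformly.

Along a subsequence, the normalized $\varphi_k$ converge locally uniformly to a convex function, and their gradients converge almost everywhere. The limiting gradient carries $\mu$ to $P$, so it equals $Q$ by uniqueness.
\end{proof}

Now assume (U) or (L), without smoothness. Exhaust $\Omega$ by bounded, smooth, uniformly convex open sets $\Omega_k$ with $\bar\Omega_k\subset\Omega$. Mollify $H$ in case (U), or $W$ in case (L), with an even kernel whose radius tends to $0$ and is less than $\operatorname{dist}(\Omega_k,\partial\Omega)$. Mollifying preserves convexity and can only increase a convex function. After normalizing, we get smooth densities $f_k$ on $\Omega_k$ in the same class as $f$, with $f_k\le(1+o(1))f$ and $f_k\to f$ locally uniformly on $\Omega$. Treat $\mu$ in the same way; a uniform $\mu$ stays uniform.

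By Lemma~\ref{lem:stab}, $\varphi_k\to\varphi$ locally uniformly. The inequalities already proved in the smooth setting bound $D^2\varphi_k$ from above on each compact subset of $K$, uniformly for large $k$. Since $f$ is bounded, \eqref{eq:MA} bounds $\det D^2\varphi_k$ from below there. Thus locally
\begin{equation}\label{eq:elliptic}
C^{-1}I\le D^2\varphi_k\le CI .
\end{equation}
It follows that $Q_k\equiv\nabla\varphi_k\to Q$ locally uniformly, and that $Q$ is locally bi-Lipschitz and hence open. Since $Q(K)\subset\bar\Omega$, we get $Q(K)\subset\Omega$.

Convergent sequences of convex functions are locally uniformly Lipschitz. So the right sides of \eqref{eq:MA} for $\varphi_k$ are locally uniformly Lipschitz on $K$. We now use the interior estimate of \cite{C90}: if \eqref{eq:elliptic} holds on a ball and $\det D^2\varphi_k$ is uniformly Lipschitz there, then the Hessians are uniformly H\"older continuous on a smaller concentric ball. Hence $\varphi_k\to\varphi$ in $C^2$ on compact sets, and \eqref{eq:MA} holds for $\varphi$.

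The inequalities of Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:lc} now pass to the limit; for the latter, note that $\inf V_k\ge\inf V-o(1)$. If $f$ is differentiable at $Q(u)$, then $(\nabla\log f_k)(Q_k(u))\to\zeta$, by convergence of gradients of convex functions \citep[Theorem 24.5]{Rock}. So Theorem~\ref{thm:main}(ii) passes to the limit too.

Finally, in case (L) the same argument applies with $\mu$ and $P$ exchanged. The two $C^1$ maps are inverse to each other almost everywhere \citep{McCann}, hence everywhere. Thus $Q$ is a diffeomorphism of $K$ onto $\Omega$. In particular, the $C^2$ hypothesis that \cite{KK} impose, and expect to be automatic, always holds.

\end{document}
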